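# Memory and convergence rates of primal-dual splitting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual splitting schemes solve convex problems assembled from sums, linear compositions, and infimal convolutions in $O(1/\varepsilon)$ proximal steps. To do so, they store a vector for every piece of the problem. We study what can be achieved when only $m$ vectors may be stored, for an arbitrary graph $G$ of couplings between the variables.

We prove that the least storage of a convergent splitting method is the treedepth of $G$, up to a universal constant factor. Above this threshold the complexity passes through a hierarchy of integer exponents. For each $p$ we determine, up to a factor $O(p)$, the storage at which it falls from $\Omega(\varepsilon^{-p-1})$ to $\widetilde O(\varepsilon^{-p})$. For a sum of $n$ infimal convolutions, any improvement on $\varepsilon^{-2}$ requires $n$ vectors. For nested infimal convolutions, every integer exponent occurs. The lower bounds allow nonstationary, adaptive, and randomized methods with unlimited scalar memory.

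## 1. Introduction

Primal-dual methods [3, 4, 5, 19] turn a structured convex problem into a monotone inclusion on a product space, where each function is handled through its own proximal operator. The standard example is

$$
\operatorname*{minimize}_{x\in\mathcal H_0}\quad f(x)+\sum_{i=1}^n (h_i\,\square\, l_i)(B_ix). \tag{1.1}
$$

Davis [6] analyzed a large family of these methods and proved an $O(1/k)$ ergodic rate for them. He considers two splittings of (1.1), whose iterates consist of $n+1$ and $2n+1$ vectors. He notes their different memory requirements and leaves open how the number of variables affects the speed [6, Section 5].

We study the worst-case form of this question. The answer to (1.1) is a single vector, and a method that treats each infimal convolution by an inner loop stores only a few vectors. Such a method is slower, and it slows down further with each new layer of structure. We show that this loss is unavoidable.

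**Application: nested infimal convolutions.** Given a tree with root $o$, define recursively

$$
\varphi_u(x)=f_u(x)+\sum_{v\text{ child of }u}(h_v\,\square\,\varphi_v)(B_vx). \tag{1.2}
$$

Minimizing $\varphi_o$ is a multistage decision problem on a scenario tree. The function $f_u$ is the cost at node $u$, and $h_v$ penalizes the deviation of the next state from $B_vx$. A primal-dual method needs $O(1/\varepsilon)$ steps at every depth. For a complete tree with $D$ levels and large branching, we prove that the optimal complexity with $O(D)$ stored vectors is $\varepsilon^{-D}$, up to logarithms.

### 1.1. Goals, challenges, and approaches

The closest earlier work is the theory of *minimal lifting*, begun by Ryu [17] and developed in [1, 9, 12, 21]. It bounds from below the number of vectors in a stationary fixed-point iteration that evaluates each resolvent once. These bounds do not cover inner loops, smoothing, or changing parameters, and they do not relate storage to rates.

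Oracle lower bounds for proximal methods, such as those of Woodworth and Srebro [20], place no restriction on memory. For Lipschitz convex terms their order is $1/\varepsilon$.

A third line of work proves tradeoffs between bits of memory and calls to a single subgradient or separation oracle, at accuracies where cutting-plane methods are optimal [2, 10, 11, 22]. Those results allow arbitrary encodings, while we count vectors, as the lifting literature does. Neither kind of result implies the other.

Our contributions are the following.

(i) We prove that no splitting method converges on all problems with coupling graph $G$ if it stores fewer than $\operatorname{td}(G)/2$ vectors, where $\operatorname{td}$ denotes treedepth (Section 3).

(ii) We prove a lower bound for every $G$ and every storage budget. Its exponent is the depth of a nested dissection of $G$, and the hard instances are linear programs (Section 4).

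(iii) We give corresponding upper bounds. In particular, $3\operatorname{td}(G)+5$ vectors suffice for a polynomial rate (Section 5).

(iv) We obtain the exact exponents for (1.1) and (1.2) over wide ranges of storage (Section 6).

The lower bounds are the main new results. They use chains of coordinates that must be discovered in order, as in [14, 20]. Forcing recomputation is the theme of pebble games [8]. In optimization, barriers that must be crossed repeatedly appear in [10], and they are layered recursively in [2].

The difficulty here is to compose chains of length $N$ without losing a factor $N$ in accuracy at each layer. We place each chain in a polytope on which its total variation is at most one. A single linear inequality can then block a constant fraction of the links of the chain.

The upper bound combines known tools: smoothing [15], nested dissection [7], and inexact acceleration [18]. Treedepth is also known to govern the space used by certain discrete algorithms; see [16].

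### 1.2. Definitions, notation and some facts

All spaces are finite-dimensional Euclidean spaces, and no bound depends on their dimensions. We write $\Gamma_0(\mathcal H)$ for the closed, proper, convex functions on $\mathcal H$, and

$$
(h\,\square\, l)(x)=\inf_v\{h(x-v)+l(v)\},\qquad 
\operatorname{prox}_{\gamma f}(z)=\operatorname*{arg\,min}_x\Big\{f(x)+\frac1{2\gamma}\|x-z\|^2\Big\}.
$$

Constants in bounds stated in terms of $\varepsilon$ may depend on the graph. A tilde hides powers of $\log(1/\varepsilon)$.

A *region* of a graph is a nonempty set of vertices that induces a connected subgraph.

**Definition 1.1 (Dissection depth).** For an integer $w\ge1$ and a region $R$, let

$$
d_w(R)=1+\min_{S\subseteq R,\ 1\le |S|\le w}\ \max\{d_w(C): C\text{ is a component of }R\setminus S\},
$$

where an empty maximum is zero. For a connected graph $G=(V,E)$, put $d_w(G)=d_w(V)$. The *treedepth* is $\operatorname{td}=d_1$; see [13].

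Induction on $|R|$ shows that $d_w(R')\le d_w(R)$ for regions $R'\subseteq R$. Removing the vertices of a set $S\subseteq R$ one at a time gives

$$
\operatorname{td}(R)\le |S|+\max\{\operatorname{td}(C):C\text{ is a component of }R\setminus S\}. \tag{1.3}
$$

Both lower bounds control supports through the following observation.

**Lemma 1.2 (Truncation).** *Let $\phi\in\Gamma_0(\mathbb R^I)$ and $y=\operatorname{prox}_{\gamma\phi}(z)$, and suppose that $z$ vanishes on $J\subseteq I$. Let $y'$ be obtained from $y$ by setting the coordinates in $J$ to zero. If $\phi(y')\le\phi(y)$, then $y$ vanishes on $J$.*

*Proof.* We have $\|y'-z\|\le\|y-z\|$, so $y'$ also solves the proximal problem. The solution is unique. ∎

The upper bound uses the following result, stated for exact proximal steps.

**Proposition 1.3 ([18, Proposition 4]).** *Let $\psi$ be $\lambda$-strongly convex with an $L$-Lipschitz gradient, where $L>\lambda>0$. Let $f\in\Gamma_0$ and $q=\sqrt{\lambda/L}$. Starting from $y^0=x^0$, iterate*

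$$
x^i=\operatorname{prox}_{f/L}\Big(y^{i-1}-\frac{\nabla\psi(y^{i-1})+e^i}{L}\Big),\qquad 
y^i=x^i+\frac{1-q}{1+q}(x^i-x^{i-1}). \tag{1.4}
$$

*Then $\Delta_i=(\psi+f)(x^i)-\min(\psi+f)$ satisfies*

$$
\sqrt{\Delta_K}\le(1-q)^{K/2}\Big(\sqrt{2\Delta_0}+\sqrt{2/\lambda}\sum_{i=1}^K(1-q)^{-i/2}\|e^i\|\Big).
$$

If $\|e^i\|\le\delta$ for all $i$, summing the geometric series gives

$$
\sqrt{\Delta_K}\le \exp(-qK/2)\sqrt{2\Delta_0}+\frac{2\delta}{q}\sqrt{\frac2\lambda}. \tag{1.5}
$$

## 2. The register model

### 2.1. Problem and algorithm

Fix a finite connected graph $G=(V,E)$ with at least one edge, and an output vertex $o\in V$. Loops and parallel edges are allowed. We write $u\in e$ when $u$ is an endpoint of $e$.

**Problem 1 (Model problem).** An instance consists of spaces $\mathcal H_u$ for $u\in V$ and $\mathcal H_e$ for $e\in E$, together with

- functions $f_u\in\Gamma_0(\mathcal H_u)$ whose domains lie in the unit ball;
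- convex $1$-Lipschitz functions $h_e:\mathcal H_e\to\mathbb R$;
- linear maps $B_{eu}:\mathcal H_u\to\mathcal H_e$ of norm at most one, for $u\in e$.

The objective is

$$
F(\mathbf x)=\sum_{u\in V}f_u(x_u)+\sum_{e\in E}h_e(B_e\mathbf x),\qquad B_e\mathbf x=\sum_{u\in e}B_{eu}x_u .
$$

The task is to find $z\in\mathcal H_o$ with

$$
\operatorname{err}(z):=\inf\{F(\mathbf x):x_o=z\}-\min F\le\varepsilon .
$$

Only one block of the solution is requested, so the size of the output imposes no storage requirement.

Problem (1.2) is the case of a tree in which each edge $e$ from a parent $u$ to a child $v$ has $\mathcal H_e=\mathcal H_v$ and $B_{ev}=-I$. In that case $\operatorname{err}(z)=\varphi_o(z)-\min\varphi_o$. Problem (1.1) corresponds to the star with $n$ leaves.

**Definition 2.1 (Register program).** The memory of an *$m$-register program*, $m\ge1$, holds at most $m$ vectors, each belonging to one of the spaces of the instance. It is initially empty. In one step the program

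1. chooses a space and forms a linear combination $z$ of the stored vectors of that space, the empty combination being zero;
2. computes one of $z$, $B_{eu}z$, $B_{eu}^*z$, $\operatorname{prox}_{\gamma f_u}(z)$, or $\operatorname{prox}_{\gamma h_e}(z)$, where $\gamma>0$ and the operation is defined on that space;
3. adds the result to memory and discards any vectors it chooses, so that at most $m$ remain.

The output is a stored vector of $\mathcal H_o$. *Time $s$* refers to the memory after $s$ steps.

For a given instance, consider the least number of proximal steps in an $m$-register program whose output has error at most $\varepsilon$. This number is $\infty$ if no such program exists. Let $Q_m(G,\varepsilon)$ be its supremum over all instances.

### 2.2. Examples of register programs

The program in the definition of $Q_m$ may depend on the instance in any way. Lower bounds on $Q_m$ therefore cover line searches, restarts, momentum, averaging, inner loops, and every realization of a randomized block method. Scalars may be stored without limit. Proximal operators of conjugates are available through Moreau's identity.

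The method of Chambolle and Pock [3] is a proximal point algorithm in the framework of [6]. On Problem 1 it uses $O(|V|+|E|)$ registers. The primal and dual domains are bounded, so its ergodic gap bound gives error $\varepsilon$ in $O(1/\varepsilon)$ steps.

**Remark 1.** The restriction to linear combinations expresses independence of coordinates. Suppose a rule builds a vector of $\mathcal H$ from the memory and commutes with every orthogonal change of coordinates in $\mathcal H$. The reflection through the span of the stored vectors of $\mathcal H$ fixes the input of the rule. It must therefore fix the output, which consequently lies in that span. The model does exclude writing the coordinates of a vector into an unrelated space.

### 2.3. The main theorem

**Theorem 2.2.** *The following hold for every $G$, $o$, and $m\ge1$.*

1. **Convergence.** *If $2m<\operatorname{td}(G)$, there are an instance and a constant $c>0$ such that every $m$-register program, of any length, has error at least $c$.*
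2. **Lower complexity bound.** *If $p=d_{m+1}(G)\ge2$, then $Q_m(G,\varepsilon)=\Omega(\varepsilon^{-p})$ as $\varepsilon\to0$.*
3. **Upper complexity bound.** *Let $w\ge1$ and $p=d_w(G)$. If $m\ge3pw+5$, then for $0<\varepsilon\le1/2$,*
$$
Q_m(G,\varepsilon)=O\big(\varepsilon^{-p}\log^p(1/\varepsilon)\big).
$$
*This bound holds for the total number of steps of a single program, which depends only on $G$, $o$, $w$, and $\varepsilon$.*

For $p\ge1$, let $w_p(G)=\min\{w:d_w(G)\le p\}$.

**Corollary 2.3 (Storage thresholds).** *The least $m$ for which every instance can be solved to every accuracy satisfies*

$$
\tfrac12\operatorname{td}(G)\le m\le3\operatorname{td}(G)+5 .
$$

*Moreover, for every $p\ge1$,*

$$
Q_m(G,\varepsilon)=
\begin{cases}
\Omega(\varepsilon^{-p-1})&\text{if } m\le w_p(G)-2,\\
\widetilde O(\varepsilon^{-p})&\text{if } m\ge 3p\,w_p(G)+5 .
\end{cases}
$$

*Proof.* The first claim follows from Parts 1 and 3 with $w=1$. If $m\le w_p(G)-2$, then $d_{m+1}(G)\ge p+1$, and Part 2 applies. The last claim is Part 3 with $w=w_p(G)$. ∎

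The next three sections prove the three parts of the theorem.

## 3. The storage needed for convergence

We build an instance in which every vertex carries a clock. A clock can keep advancing only if the clocks of its neighbors have advanced nearly as far. It returns to zero when the data of its vertex are discarded.

Assume $2m<\operatorname{td}(G)$. In particular, every vertex lies on an edge that is not a loop.

### 3.1. The instance

Give every loop the zero space and the zero function. Fix an integer $T$, to be chosen below. Let $\mathcal H_u=\mathbb R^T$, and use the scaled coordinates

$$
\xi_{u,t}=\sqrt T\,x_{u,t}\quad(1\le t\le T),\qquad \xi_{u,0}:=1 .
$$

For an edge $e$ with distinct endpoints $u,v$, let $\mathcal H_e=\mathcal H_u\oplus\mathcal H_v$, and let $B_{eu},B_{ev}$ be the inclusions.

As $t$ runs through the odd integers, let $e(u,t)$ run cyclically through the nonloop edges at $u$. Denote the other endpoint of $e(u,t)$ by $\nu(u,t)$. The *gate* with output $(u,t)$ is the inequality

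$$
\begin{aligned}
\xi_{u,t}&\ge\xi_{u,t-1}+\xi_{\nu(u,t),t-1}-1 &&\text{if $t$ is odd},\\
\xi_{u,t}&\ge\xi_{u,t-1} &&\text{if $t$ is even}.
\end{aligned} \tag{3.1}
$$

Define polytopes $Z_u\subseteq\mathcal H_u$ and $Z_e\subseteq\mathcal H_e$ as follows. In each of them, all scaled coordinates lie in $[0,1]$. The set $Z_u$ also imposes the even gates of $u$, and $Z_e$ also imposes the odd gates with $e(u,t)=e$. Let $f_u$ be the indicator function of $Z_u$, and let $h_e=\operatorname{dist}(\cdot,Z_e)$. This is an instance of Problem 1.

By induction on $t$, we have $F(\mathbf x)=0$ if and only if all $\xi_{u,t}$ equal one. Since $F$ is nonnegative and continuous on its compact domain, there is a $c>0$ such that

$$
z\in\mathcal H_o,\quad z_T=0\quad\Longrightarrow\quad\operatorname{err}(z)\ge c . \tag{3.2}
$$

### 3.2. Clocks

Fix a program. The *clock* $c_u(s)$ is the largest $t$ such that some vector stored at time $s$ has a nonzero $(u,t)$ coordinate. It is zero if there is no such $t$. Each stored vector involves at most two vertices, so

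$$
\text{at most $2m$ clocks are positive at any time.} \tag{3.3}
$$

**Lemma 3.1.** *In one step, each clock increases by at most one. If $c_u$ increases from $t-1$ to an odd number $t$, then $c_{\nu(u,t)}\ge t-1$ just before that step.*

*Proof.* Only proximal steps can increase a clock. Consider such a step, and let $Z$ be the polytope of the function involved. All clocks below are evaluated before the step.

Call a coordinate $(u,t)$ *enabled* if $t=c_u+1$, its gate belongs to $Z$, and either $t$ is even or $c_{\nu(u,t)}\ge t-1$. Let $J$ consist of the coordinates $(u,t)$ of this space that satisfy $t>c_u$ and are not enabled. The argument of the proximal operator vanishes on $J$. We must show that the result does too.

We claim that setting the coordinates in $J$ to zero maps $Z$ into itself. The bounds $0\le\xi\le1$ are preserved. So is every gate whose output is outside $J$, since its inputs can only decrease.

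Now take a gate of $Z$ with output $(u,t)\in J$. All gates of $Z$ have the same parity, so no coordinate with second index $t-1$ is enabled. If $t>c_u+1$, it follows that $(u,t-1)\in J$. If $t=c_u+1$, then $t$ is odd and $c_{\nu(u,t)}<t-1$, so $(\nu(u,t),t-1)\in J$. In both cases an input is set to zero, and the right side of (3.1) becomes nonpositive. This proves the claim.

Setting coordinates to zero is nonexpansive. By the claim, it increases neither the indicator function of $Z$ nor the distance to $Z$. Lemma 1.2 completes the proof. ∎

Put $P=2|E|$ and $\Lambda=|V|P$. For a region $R$, write $c_R(s)=\max_{u\in R}c_u(s)$.

**Lemma 3.2.** *Let $a\ge0$ be an integer and let $s<s'$. If $c_R(s)\le a$ and $c_R(s')\ge a+\Lambda$, then each vertex of $R$ has clock at least $a$ at some time in $[s,s']$.*

*Proof.* Suppose that the clock of $u\in R$ reaches a value $a'\ge a+P$ during $[s,s']$. Within this interval it makes every transition from $t-1$ to $t$ with $a'-P<t\le a'$. Each neighbor of $u$ equals $\nu(u,t)$ for some odd $t$ in this range. By Lemma 3.1, each neighbor has clock at least $a'-P$ at some time in $[s,s']$.

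Start at a vertex whose clock reaches $a+\Lambda$, and repeat this argument along paths in $R$. Paths with fewer than $|V|$ edges reach all of $R$. ∎

Define an increasing sequence by $T_0=0$ and

$$
T_k=1+k(T_{k-1}+1)+k\Lambda .
$$

**Proposition 3.3.** *Let $k\ge1$, let $R$ be a region with $\operatorname{td}(R)\ge k$, and let $a\ge0$ be an integer. Suppose that $s<s'$, $c_R(s)\le a$, and $c_R(s')\ge a+T_k$. Then at some time in $[s,s']$, at least $k$ vertices of $R$ have positive clocks.*

*Proof.* We use induction on $k$. The case $k=1$ is immediate. Let $k\ge2$, and suppose that the conclusion fails. Define the thresholds

$$
\theta_i=a+1+i(T_{k-1}+1),\qquad 0\le i\le k .
$$

Then $a+T_k=\theta_k+k\Lambda$.

Let $s_0-1$ be the last time in $[s,s']$ at which $c_R<\theta_k$. Thus $c_R(s_0)=\theta_k$, and $c_R\ge\theta_k$ throughout $[s_0,s']$. For $1\le i\le k$, let $s_i$ be the first time after $s_0$ at which $c_R=\theta_k+i\Lambda$. Put

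$$
\sigma_i=\min_{s_0\le r\le s_i}\big|\{u\in R:c_u(r)\ge\theta_i\}\big| .
$$

Both the intervals and the thresholds grow with $i$. Hence

$$
k-1\ge\sigma_0\ge\sigma_1\ge\dots\ge\sigma_k\ge1,
$$

and $\sigma_i=\sigma_{i+1}=:\sigma$ for some $i<k$.

Choose $r\in[s_0,s_i]$ at which the set $S=\{u\in R:c_u(r)\ge\theta_i\}$ has exactly $\sigma$ elements. By (1.3), some component $C$ of $R\setminus S$ satisfies $\operatorname{td}(C)\ge k-\sigma\ge1$. By the choice of $S$, we have $c_C(r)\le\theta_i-1$.

Apply Lemma 3.2 to $R$ on $[s_i,s_{i+1}]$. It shows that during this interval $c_C$ takes a value of at least $\theta_k+i\Lambda\ge\theta_{i+1}$. There is therefore a first time $r'\in(r,s_{i+1}]$ at which

$$
c_C(r')=\theta_{i+1}-1=(\theta_i-1)+T_{k-1}+1 .
$$

Since $T_{k-\sigma}\le T_{k-1}$, the induction hypothesis applies to $C$ on $[r,r']$. It gives a time in this interval at which at least $k-\sigma$ vertices of $C$ have positive clocks.

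At that time, at least $\sigma_{i+1}=\sigma$ vertices of $R$ have clocks of at least $\theta_{i+1}$. None of them belongs to $C$, by the choice of $r'$. Thus at least $k$ clocks in $R$ are positive, a contradiction. ∎

*Proof of Theorem 2.2, Part 1.* Take $T=T_{\operatorname{td}(G)}$. All clocks start at zero. If one of them reached $T$, Proposition 3.3 with $R=V$ would contradict (3.3). Every output therefore has $z_T=0$, and (3.2) applies. ∎

## 4. Lower complexity bounds

We now attach chains of length $N$ to a nested family of regions. A chain can keep advancing only if the final coordinates of the chains below it are repeatedly available. With $m$ registers, at least one of those lower chains is always absent from memory.

### 4.1. Evasion trees

**Definition 4.1.** An *$m$-evasion tree* is a complete $b$-ary tree $\mathcal T$ with $p\ge2$ levels, where $b\ge2$, whose nodes $\alpha$ carry regions $R_\alpha$ of $G$ with the following properties.

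1. The root carries $V$, and the region of each child is contained in that of its parent.
2. Each leaf carries a single vertex different from $o$.
3. For each internal node $\alpha$ and each $S\subseteq V$ with $|S|\le m$, some child $\beta$ of $\alpha$ has $R_\beta\cap S=\emptyset$.

Leaves have height $1$, and the root has height $p$. Regions of siblings may overlap or coincide.

**Lemma 4.2.** *If $d_{m+1}(G)\ge p\ge2$, then $G$ has an $m$-evasion tree with $p$ levels.*

*Proof.* We build the tree from the root, maintaining $d_{m+1}(R_\alpha)\ge\ell$ at height $\ell$. Give a node $\alpha$ of height $\ell\ge2$ one child for each $S\subseteq V$ with $|S|\le m$.

If $S\cup\{o\}$ misses $R_\alpha$, give this child the region $R_\alpha$. Otherwise, Definition 1.1 provides a component $C$ of $R_\alpha\setminus(S\cup\{o\})$ with $d_{m+1}(C)\ge\ell-1$, and we give the child the region $C$. Finally, shrink the region of each leaf to one of its vertices. ∎

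Part 2 of Theorem 2.2 follows from this lemma and the next result.

**Theorem 4.3.** *If $G$ has an $m$-evasion tree $\mathcal T$ with $p$ levels, branching $b$, and $|\mathcal T|$ nodes, then*

$$
Q_m(G,\varepsilon)\ge\Big\lfloor\frac1{4b\,|\mathcal T|^2\,\varepsilon}\Big\rfloor^{p}.
$$

*The hard instance is polyhedral. If $G$ is a tree, it has the form (1.2).*

### 4.2. The instance

Let $M$ be the integer part in the theorem. We may assume $M\ge1$. Put $N=bM$.

For a vector $\xi\in\mathbb R^N$, set $\xi_0:=1$ and define its *drops* by $\delta_j(\xi)=\xi_{j-1}-\xi_j$. Let

$$
\mathcal K=\{\xi\in\mathbb R^N:1\ge\xi_1\ge\dots\ge\xi_N\ge0\}.
$$

On $\mathcal K$ the drops are nonnegative, and

$$
\sum_{j=1}^N\delta_j(\xi)=1-\xi_N\le1 . \tag{4.1}
$$

Choose a *home* $u_\alpha\in R_\alpha$ for each node $\alpha$, taking $o$ as the home of the root. For each internal node, partition $\{1,\dots,N\}$ into its $b$ residue classes modulo $b$, and assign one class $J_\beta$ to each child $\beta$.

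**Vertices.** The space $\mathcal H_u$ has one block $x_u^\alpha\in\mathbb R^N$ for every $\alpha$ with $u\in R_\alpha$. We use the scaled coordinates $\xi_u^\alpha=\sqrt{|\mathcal T|N}\,x_u^\alpha$. Let $f_u$ be the indicator function of the polytope defined by

$$
\xi_u^\alpha\in\mathcal K\qquad\text{for every block $\alpha$}, \tag{4.2}
$$

$$
\delta_j(\xi_u^\alpha)=0\qquad\text{for every odd $j$ and every leaf $\alpha$ with home $u$}, \tag{4.3}
$$

$$
\sum_{j\in J_\beta}\delta_j(\xi_u^\alpha)+\xi_{u,N}^\beta\le1\qquad\text{for every node $\beta$ with home $u$ and parent $\alpha$}. \tag{4.4}
$$

This polytope lies in the unit ball. We call (4.4) the *lock* of $\beta$. When $\xi^\beta_{u,N}=0$, the lock follows from (4.1). When $\xi^\beta_{u,N}=1$, it forces all the drops indexed by $J_\beta$ to vanish.

**Edges.** Give loops the zero space and the zero function. Orient a spanning tree away from $o$, and orient the remaining edges arbitrarily. Then every vertex other than $o$ is the head of a nonloop edge.

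For a nonloop edge $e$ from $u$ to $v$, put $\mathcal H_e=\mathcal H_v$ and $B_{ev}=-I$. Call a block $\alpha$ *shared* on $e$ if $u,v\in R_\alpha$. Leaf blocks are never shared. The map $B_{eu}$ copies the shared blocks and puts zero in all other blocks. Finally, let

$$
h_e(y)=\frac1{\sqrt{|\mathcal T|N}}\Bigg(\sum_{\alpha\text{ shared on }e}\|y^\alpha\|_1+\sum_{\substack{\alpha\text{ leaf}\\u_\alpha=v}}\ \sum_{j\text{ even}}|y_{j-1}^\alpha-y_j^\alpha|\Bigg),
$$

where $1\le j\le N$. Each coordinate appears at most once. Hence $h_e$ is a seminorm bounded by $\|y\|_1/\sqrt{|\mathcal T|N}\le\|y\|$, and it is $1$-Lipschitz. We have defined a polyhedral instance of Problem 1, which has the form (1.2) when $G$ is a tree.

### 4.3. The error bound

The next estimate loses only one factor of $N$, regardless of the number of levels.

**Lemma 4.4.** *If the last coordinate of the root block of $z\in\mathcal H_o$ is zero, then*

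$$
\operatorname{err}(z)\ge\frac1{3|\mathcal T|^2N}>\varepsilon .
$$

*Proof.* Setting all scaled coordinates to one shows that $\min F=0$. Let $\mathbf x\in\operatorname{dom}F$, and put

$$
\Phi=|\mathcal T|N\,F(\mathbf x),\qquad a_\alpha=1-\xi^\alpha_{u_\alpha,N}.
$$

For a leaf $\alpha$, (4.1) and (4.3) show that $a_\alpha$ is the sum of the even drops of its block. The home of $\alpha$ is the head of an edge, so these drops occur as terms of $\Phi$. Thus $a_\alpha\le\Phi$.

Now let $\alpha$ be internal. Summing along a path in $R_\alpha$ gives

$$
\|\xi_u^\alpha-\xi_v^\alpha\|_1\le\Phi\qquad(u,v\in R_\alpha).
$$

Moving from one copy of this block to another therefore changes any sum of distinct drops by at most $2\Phi$. With $\beta$ ranging over the children of $\alpha$, (4.1) and (4.4) give

$$
a_\alpha=\sum_\beta\sum_{j\in J_\beta}\delta_j(\xi^\alpha_{u_\alpha})
\le\sum_\beta\Big(2\Phi+\sum_{j\in J_\beta}\delta_j(\xi^\alpha_{u_\beta})\Big)
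\le\sum_\beta(2\Phi+a_\beta).
$$

Expanding this recursion yields $a_{\rm root}\le3|\mathcal T|\Phi$. If $x_o=z$, then $a_{\rm root}=1$, which proves the first inequality. The second follows from $N=bM\le1/(4|\mathcal T|^2\varepsilon)$. ∎

### 4.4. The cost of progress

Fix an $m$-register program. Let $\rho_\alpha(s)$ be the largest $j$ such that some vector stored at time $s$ has a nonzero $j$th coordinate in an $\alpha$-block. Put $\rho_\alpha(s)=0$ if there is no such $j$.

**Lemma 4.5.** *The following hold at every time $s$.*

1. *If $\alpha$ is a leaf, then $\rho_\alpha$ increases only in proximal steps, and by at most one in each.*
2. *Let $\beta$ be a child of $\alpha$, and let $j\in J_\beta$. If $\rho_\alpha(s)<j\le\rho_\alpha(s+1)$, then $\rho_\beta(s+1)=N$.*
3. *Every internal node has a child $\beta$ with $\rho_\beta(s)=0$.*

*Proof.* Linear combinations and the maps $B_{eu},B_{eu}^*$ never increase any $\rho_\alpha$. In Parts 1 and 2 we may therefore consider a proximal step.

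Part 1: Put $r=\rho_\alpha(s)$. For a step with $h_e$, let $r'$ be the even member of $\{r,r+1\}$. Setting the entries of the $\alpha$-block after $r'$ to zero splits none of the pairs in $h_e$, so it does not increase $h_e$.

For a step with $f_u$, let $r'$ be the odd member of $\{r,r+1\}$, and truncate after $r'$ in the same way. This preserves (4.2). The only drop that can increase has the even index $r'+1$, so (4.3) is preserved. The last coordinate does not increase, so the lock of $\alpha$ is preserved too.

In both cases Lemma 1.2 shows that the $\alpha$-block of the result vanishes after $r'\le r+1$.

Part 2: Setting entries of an internal block to zero never increases $h_e$. By Lemma 1.2, the step must therefore use some $f_u$. Let $y$ be its result. It is stored at time $s+1$, because it increased $\rho_\alpha$. Let $y'$ be obtained by setting the entries $j,\dots,N$ of its $\alpha$-block to zero. Since $y'\ne y$, Lemma 1.2 shows that $y'\notin\operatorname{dom}f_u$.

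This truncation preserves (4.2), (4.3), and the lock of $\alpha$, if that lock is present. It leaves the drops before $j$ unchanged and makes those after $j$ zero. The only constraint that $y'$ can violate is therefore the lock of $\beta$.

By (4.1), that lock can fail only if the last coordinate of the $\beta$-block is nonzero. This coordinate is the same in $y$ and $y'$. Hence $\rho_\beta(s+1)=N$.

Part 3: Associate each stored vector of $\mathcal H_u$ with $u$, and each stored vector of $\mathcal H_e$ with the head of $e$. This gives a set $S$ of at most $m$ vertices. Choose a child $\beta$ with $R_\beta\cap S=\emptyset$. No stored vector has a $\beta$-block. ∎

*Proof of Theorem 4.3.* Put $q_\ell=(N-1)M^{\ell-1}$. We prove the following statement by induction on $\ell$.

> If $\alpha$ has height $\ell$ and $\rho_\alpha(s)=0$, then $\rho_\alpha<N$ throughout every time interval that begins at $s$ and contains at most $q_\ell$ proximal steps.

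For $\ell=1$ this is Part 1 of Lemma 4.5.

Let $\ell\ge2$. Consider an interval that begins at an arbitrary time $r$ and contains at most $q_{\ell-1}$ proximal steps. By Part 3, some child $\beta$ of $\alpha$ has $\rho_\beta(r)=0$. By induction, $\rho_\beta<N$ throughout the interval. By Part 2, $\rho_\alpha$ stays below every element of $J_\beta$ that exceeds $\rho_\alpha(r)$. Since $J_\beta$ is a residue class modulo $b$,

$$
\rho_\alpha\le\rho_\alpha(r)+b-1\quad\text{throughout the interval}.
$$

An interval with at most $q_\ell=Mq_{\ell-1}$ proximal steps splits into at most $M$ intervals of this kind. If $\rho_\alpha$ starts at zero, it therefore stays at most $M(b-1)<N$. This completes the induction.

Apply the statement to the root at time zero. By Lemma 4.4, every program with at most $q_p$ proximal steps has error greater than $\varepsilon$. Finally, $q_p=(bM-1)M^{p-1}\ge M^p$. ∎

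**Remark 2.** Suppose that the children of every internal node have disjoint regions. We can then take $b=m+1$, so that $|\mathcal T|\le2(m+1)^{p-1}$ and

$$
Q_m(G,\varepsilon)\ge\Big\lfloor\frac1{16(m+1)^{2p-1}\varepsilon}\Big\rfloor^p .
$$

This bound does not depend on the size of $G$. For fixed $p$ it remains $\varepsilon^{-p+o(1)}$ when $m=\varepsilon^{-o(1)}$, on graphs large enough to contain such a tree.

**Remark 3.** Lemma 1.2 also holds for proximal operators in diagonal metrics, and multiplication by a diagonal matrix does not enlarge supports. Both lower bounds therefore persist if programs may use variable metrics that are diagonal in the coordinates of the instance.

## 5. Upper complexity bounds

We now prove Part 3 of Theorem 2.2. Throughout this section, $C$ and $c$ denote positive constants that depend only on $G$.

### 5.1. Smoothing and partial minimization

Put $\lambda=\varepsilon/(|V|+|E|)$. The Moreau envelope $h_e^\lambda=h_e\,\square\,\frac1{2\lambda}\|\cdot\|^2$ is $1$-Lipschitz and satisfies

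$$
h_e-\frac\lambda2\le h_e^\lambda\le h_e,\qquad 
\nabla h_e^\lambda=\frac{I-\operatorname{prox}_{\lambda h_e}}{\lambda}.
$$

Its gradient is $(1/\lambda)$-Lipschitz. Define

$$
g(\mathbf x)=\sum_{e\in E}h_e^\lambda(B_e\mathbf x)+\frac\lambda2\|\mathbf x\|^2,\qquad 
F_\lambda(\mathbf x)=g(\mathbf x)+\sum_{u\in V}f_u(x_u).
$$

The function $g$ is $\lambda$-strongly convex, and its gradient is Lipschitz with constant $L=\lambda+2|E|/\lambda$. Since

$$
F-\tfrac12|E|\lambda\le F_\lambda\le F+\tfrac12|V|\lambda,
$$

every $(\varepsilon/2)$-minimizer of $F_\lambda$ is an $\varepsilon$-minimizer of $F$.

Let $R$ be a region, and fix the variables outside $R$ at arbitrary values. Denote by $\mathbf x_R^*$ the minimizer of $g+\sum_{u\in R}f_u$ over the variables in $R$. It depends only on the fixed values at the neighbors of $R$. For $S\subseteq R$, put

$$
\psi(\mathbf x_S)=\min_{\mathbf x_{R\setminus S}}\Big\{g(\mathbf x)+\sum_{u\in R\setminus S}f_u(x_u)\Big\}. \tag{5.1}
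$$

The minimization in (5.1) separates over the components of $R\setminus S$. By strong monotonicity of its optimality condition, its solution is $(L/\lambda)$-Lipschitz in $\mathbf x_S$.

Partial minimization preserves convexity, so $\psi$ is $\lambda$-strongly convex. Freezing the minimizer in (5.1) gives, at each point, a quadratic upper bound for $\psi$ with curvature $L$ that is exact at that point. Thus $\psi$ has an $L$-Lipschitz gradient, namely

$$
\nabla_u\psi(\mathbf x_S)=\lambda x_u+\sum_{e\ni u}B_{eu}^*\nabla h_e^\lambda(B_e\mathbf x)\qquad(u\in S), \tag{5.2}
$$

where the right side is evaluated at that minimizer.

Each term of (5.2) involves at most one variable from $R\setminus S$. The gradient can therefore be accumulated as these variables are produced, without storing them together.

### 5.2. The nested algorithm

For each region $R$, fix a set $S_R$ that attains the minimum in Definition 1.1. Add $o$ to $S_V$. By monotonicity of $d_w$, every component of $R\setminus S_R$ has smaller dissection depth than $R$.

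The following procedure assumes that the values at the neighbors of $R$ are stored. It *reports* an approximation of $\mathbf x_R^*$ one block at a time. The recipient of a block immediately adds the corresponding terms of (5.2) to its gradient accumulators.

**Algorithm 1: $\operatorname{Solve}(R,\eta)$.** Let $S=S_R$, $K=\lceil C\lambda^{-1}\log(1/(\lambda\eta))\rceil$, and $\eta'=c\lambda^5\eta$.

1. Set $x_u^0=y_u^0=\operatorname{prox}_{f_u}(0)$ for $u\in S$.
2. Perform $K$ iterations of (1.4) on $\psi+\sum_{u\in S}f_u$. To approximate $\nabla\psi(\mathbf y_S^{i-1})$, fix the variables in $S$ at $\mathbf y_S^{i-1}$ and call $\operatorname{Solve}(R',\eta')$ for each component $R'$ of $R\setminus S$ in turn. Use the reported blocks in (5.2).
3. Report the blocks of $\mathbf x_S^K$.
4. Fix the variables in $S$ at $\mathbf x_S^K$. Call $\operatorname{Solve}(R',\eta')$ once more for each component, and pass its reports on to the recipient. Then release the registers of this call.

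**Proposition 5.1.** *For suitable constants in Algorithm 1 and $0<\eta\le1/2$, the reported vector lies within distance $\eta$ of $\mathbf x_R^*$, and the objective gap after Step 2 satisfies $\Delta_K\le\eta^2$. If $d_w(R)\le\ell$, the procedure takes*

$$
O\Big(\big(\lambda^{-1}\log(1/(\lambda\eta))\big)^\ell\Big)
$$

*steps.*

*Proof.* We use induction on $\ell$. When $\ell=1$ there are no recursive calls, and the argument below applies with exact gradients.

The definition of $x_u^0$ gives $f_u(x_u^0)\le f_u(x_u^*)+1/2$. Both points lie in the unit ball, and each $h_e^\lambda$ is $1$-Lipschitz. Using $\mathbf x^*_{R\setminus S}$ as a candidate in (5.1), we obtain

$$
\Delta_0\le4|E|+|V|,
$$

whatever the values outside $R$.

By induction, each gradient in Step 2 has error at most $L|V|\eta'$. Since $L\le C/\lambda$ and $\sqrt{\lambda/L}\ge c\lambda$, inequality (1.5) gives

$$
\sqrt{\Delta_K}\le C\exp(-c\lambda K)+C\lambda^{-5/2}\eta' .
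$$

Strong convexity gives $\|\mathbf x_S^K-\mathbf x_S^*\|\le\sqrt{2\Delta_K/\lambda}$. The distance from the reported vector to $\mathbf x_R^*$ is therefore at most

$$
\Big(1+\frac L\lambda\Big)\sqrt{\frac{2\Delta_K}\lambda}+|V|\eta'
\le C\lambda^{-5/2}\exp(-c\lambda K)+C\lambda^{-5}\eta' .
$$

Both displayed bounds are at most $\eta$ if the constant in $K$ is large enough and the constant in $\eta'$ is small enough.

The procedure makes at most $(K+1)|V|$ recursive calls and $O(K)$ other steps. Since $\log(1/(\lambda\eta'))\le C\log(1/(\lambda\eta))$, the bound on the number of steps follows. ∎

*Proof of Theorem 2.2, Part 3.* Run Steps 1 and 2 of $\operatorname{Solve}(V,\varepsilon/2)$, and output $x_o^K$. By Proposition 5.1, the vector $\mathbf x_{S_V}^K$, completed by the exact minimizer in (5.1), is an $(\varepsilon/2)$-minimizer of $F_\lambda$. Hence $\operatorname{err}(x_o^K)\le\varepsilon$. The same proposition bounds the number of steps.

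It remains to count registers. At most $p$ calls are active at once, and their sets $S_R$ contain at most $pw+1$ vertices in total. Each of these vertices needs three registers: one for $x_u$, one for $y_u$, and one for the gradient accumulator, in which the new iterate is formed. Two further registers suffice to evaluate a term of (5.2), and all calls share them. The total is $3(pw+1)+2=3pw+5$. ∎

## 6. Applications

Throughout this section, the data are normalized as in Problem 1.

### 6.1. Sums of infimal convolutions

**Corollary 6.1.** *For Problem (1.1), programs with $m\le n-1$ registers need $\Omega(\varepsilon^{-2})$ proximal steps in the worst case. For $11\le m\le n-1$, the optimal complexity is $\widetilde\Theta(\varepsilon^{-2})$.*

*Proof.* Any $m+1$ leaves of the star give an $m$-evasion tree with two levels. The instance of Theorem 4.3 has the form (1.1). For the upper bound, the star has treedepth two, so Part 3 of Theorem 2.2 applies with $w=1$. ∎

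The lower bound is unchanged if the program treats $\mathcal H_e$ and $\mathcal H_v$ as the same space, as is natural for an infimal convolution. The proof of Lemma 4.5 already assigns both spaces to the same vertex.

Thus the $n+1$ blocks of the smaller splitting in [6] are within one of the storage that any method needs to improve on the rate $1/\sqrt k$. Increasing the storage from $11$ to $n-1$ vectors does not improve the exponent.

The infimal convolutions are responsible for this requirement. Without them, the graph is a single vertex with $n$ loops, and smoothing gives $O(1/\varepsilon)$ steps with a bounded number of vectors [15, 20].

### 6.2. Nested infimal convolutions

**Corollary 6.2.** *Consider (1.2) on the complete $n$-ary tree with $D$ levels, where $n\ge2$. Let $a$ be an integer with $1\le a<D$. If*

$$
6D\,n^{a-1}+5\le m<n^a,
$$

*then the optimal complexity is $\widetilde\Theta\big(\varepsilon^{-\lceil D/a\rceil}\big)$.*

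*Proof.* Put $p=\lceil D/a\rceil$. Consider the full subtrees rooted at depths $0,a,\dots,(p-1)a$, and shrink those at the last of these depths to single vertices. Each internal region then has $n^a>m$ disjoint children. These regions form an $m$-evasion tree with $p$ levels, so Theorem 4.3 gives the lower bound.

For the upper bound, remove the top $a$ levels of each subtree at every stage of the dissection. These levels contain at most $w=2n^{a-1}$ vertices, so $d_w(G)\le p$. Since $3pw+5\le m$, Part 3 of Theorem 2.2 applies. ∎

Taking $a=1$ and $n>6D+5$ shows that every integer $D\ge2$ occurs as an optimal exponent. The speedup that primal-dual methods obtain from their extra variables can therefore be an arbitrarily large power of $1/\varepsilon$.

### 6.3. New and old convergence rates

A path with $n$ vertices models a horizon of $n$ stages. Removing $w$ vertices leaves at most $w+1$ intervals, so induction gives

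$$
d_w=\lceil\log_{w+1}(n+1)\rceil,\qquad w_p=\lceil(n+1)^{1/p}\rceil-1 .
$$

An $n\times n$ grid models a decomposition of an image into subdomains. For $n\ge2$ its treewidth is $n$, so its treedepth exceeds $n$ [13]. The table lists consequences of Theorem 2.2. Only the first row was previously known, to our knowledge.

| Coupling graph | Registers $m$ | Worst-case proximal steps |
|---|---|---|
| Any graph [3, 6] | A constant per vertex and edge | $O(\varepsilon^{-1})$ |
| Star with $n$ leaves | $11\le m<n$ | $\widetilde\Theta(\varepsilon^{-2})$ |
| $n$-ary tree with $D$ levels | $6Dn^{a-1}+5\le m<n^a$, with $a<D$ | $\widetilde\Theta(\varepsilon^{-\lceil D/a\rceil})$ |
| Path with $n$ vertices | $m\ge3p(n+1)^{1/p}+5$ | $\widetilde O(\varepsilon^{-p})$ |
| Path with $n$ vertices | $m\le(n+1)^{1/p}-3$ | $\Omega(\varepsilon^{-p-1})$ |
| Path with $n$ vertices | $m<\frac12\log_2(n+1)$ | No convergence |
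| $n\times n$ grid | $m\le n/2$ | No convergence |

## 7. Conclusion

The storage that a splitting method needs is governed by the nested dissections of its coupling graph. Treedepth determines, up to a universal constant factor, the storage at which convergence becomes possible. Dissections of depth $p$ determine, up to a factor $O(p)$, the storage at which the exponent $p$ becomes attainable.

We have not removed this factor $O(p)$ or the logarithms in the upper bound, and we have not optimized the dependence of the constants on the graph. It is also open whether the full hierarchy persists for algorithms that may encode vectors arbitrarily in a bounded number of bits.
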